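# Batched context-lumpable bandits: four batches are necessary and sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

In a context-lumpable bandit, $S$ contexts fall into $r$ hidden blocks, and the mean rewards of the $K$ arms depend on a context only through its block. Lee et al. (2023) showed that finding an $\varepsilon$-optimal policy takes $\widetilde\Theta(r(S+K)/\varepsilon^2)$ samples. We ask how often a learner must look at its rewards to benefit from this structure. For every fixed $r\ge5$ and every number of batches, we determine the sample complexity in $S$, $K$ and $\varepsilon$ up to logarithmic factors. When $S=K=n$, it is $\varepsilon^{-2}$ times $n^2$, $n^{4/3}$, $n^{9/8}$ and $n$ for one, two, three and at least four batches. The upper bounds are polynomial in $r$ and hold for every rank-$r$ reward matrix and every unknown context distribution. For lumpable instances, a fifth batch also recovers the optimal dependence on $r$ once $S+K$ exceeds a fixed polynomial in $r$.

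## 1 Introduction

A recommendation platform learns about its users through experiments. It decides what each user will be shown, lets the experiment run, and reads the results afterwards. Suppose the users have only a few distinct tastes, but nobody knows who has which. Feedback from one user could then help many others, at the risk of needing one experiment after another to sort out the tastes.

> *How many successive experiments does it take to profit from the fact that users can be lumped?*

Formally, there are $S$ contexts, $K$ arms and an unknown matrix $A\in[0,1]^{S\times K}$ of mean rewards with at most $r$ distinct rows. Contexts arrive at random, and rewards are revealed in $B$ batches. One batch of $\widetilde O(SK/\varepsilon^2)$ samples finds an $\varepsilon$-optimal policy without using lumpability. The algorithm of Lee et al. (2023) needs only $\widetilde O(r(S+K)/\varepsilon^2)$ samples, but it screens candidate arms one at a time. Even with its accuracy levels run in parallel, it may use $r+2$ batches.

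> *Can $SK$ be reduced to $\mathrm{poly}(r)(S+K)$ with a number of batches independent of all parameters, and what is lost with fewer batches?*

For fixed $r\ge5$, Theorems 2 and 3 and the lower bound of Lee et al. give the following answer, up to logarithmic factors.

| Batches | $\varepsilon^2\times$ sample complexity | Case $S=K=n$ |
|---|---|---|
| $1$ | $SK$ | $n^2$ |
| $2$ | $S+K+(SK)^{2/3}$ | $n^{4/3}$ |
| $3$ | $S+K+S^{5/8}K^{1/2}$ | $n^{9/8}$ |
| $\ge4$ | $S+K$ | $n$ |

The exponents come from the random arrival of contexts. In $N$ rounds a context appears about $N/S$ times, which is too few to read its row. To learn whether two arms please the same users, the learner must try both on a common context. There are only about $N^2/S$ pairs of rounds with a common context, and further batches help by directing these pairs.

### 1.1 Related works

Maillard and Mannor (2014) introduced the model under the name latent bandits. The closest work is that of Lee et al. (2023), who found the PAC rate under unlimited adaptivity. We borrow their bucketing of contexts by frequency and their block-dependent accuracy levels. Lu and Zhang (2026) obtained the optimal regret $\widetilde O(\sqrt{r(S+K)T})$, again with a loop of up to $r$ sequential selections.

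Under incoherence and conditioning assumptions, Pal et al. (2023) use matrix completion to minimize regret, and Jedra et al. (2024) find near-optimal policies from nearly linearly many non-adaptive samples. Without incoherence, Krishnamurthy and Singh (2014) separate passive from adaptive matrix completion, and Chen et al. (2014) give a two-phase method. The learners in these last two works choose both the row and the column of each observation. The recommender of Drineas et al. (2002) similarly relies on a few users who rate every item.

Batched learning is well studied for multi-armed bandits (Perchet et al., 2016; Agarwal et al., 2017; Gao et al., 2019). Our feedback model is that of Han et al. (2020). With known linear features, one non-reactive exploration policy suffices for PAC learning (Zanette et al., 2021).

Our algorithms use barycentric spanners (Awerbuch and Kleinberg, 2008) and the method of sampling a subset and collecting its violators (Clarkson, 1995; Gärtner and Welzl, 2001). They also estimate second moments from repeated observations of one latent type, as do Kleinberg and Sandler (2004) and Kong et al. (2020). We know of no earlier tight trade-off between batches and samples for lumpable or low-rank contextual bandits.

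## 2 Notation and problem definition

In round $t$, a context $i_t\in[S]$ is drawn independently from an unknown distribution $\nu$, and the learner pulls an arm $j_t\in[K]$. The reward is an independent draw from a fixed distribution with mean $A(i_t,j_t)\in[0,1]$ and $1$-subgaussian noise. The instance is *$r$-lumpable* if $A$ has at most $r$ distinct rows, which implies $\operatorname{rank}A\le r$. Contexts with the same row form a *block*. The learner knows $S$, $K$ and $r$.

The *suboptimality* of a policy $\pi:[S]\to[K]$ is
$$\sum_i\nu(i)\Big(\max_jA(i,j)-A(i,\pi(i))\Big),$$
and $\pi$ is *$\varepsilon$-optimal* if this is at most $\varepsilon$.

A *$B$-batch learner with budget $N$* plays at most $N$ rounds, divided into at most $B$ consecutive batches, and then outputs a policy. It sees each context at once, but sees the rewards of a batch only when that batch ends. Its actions and batch endpoints may depend on everything it has seen and on internal randomness.

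Throughout, $\varepsilon,\delta\in(0,1)$. The notation $\widetilde O$ hides polylogarithmic factors in $S,K,r,1/\delta$ and the inverse accuracy parameters. We put
$$\Phi_1=SK,\qquad \Phi_2=(SK)^{2/3},\qquad \Phi_3=S^{5/8}K^{1/2},\qquad \Phi_B=0\quad(B\ge4).$$

## 3 PAC Learning in a Few Batches

The algorithms of this section assume only that $\operatorname{rank}A\le r$.

### 3.1 Special case: uniform contexts with quotas

We begin with the *quota model*. Here $\nu$ is uniform. At the start of a batch the learner writes a list of pulls for each context, and all these pulls are carried out. The *cost* of the batch is $S$ times the length of the longest list.

Let $a_j$ be column $j$ of $A$, and write $\|f\|^2=\frac1S\sum_if(i)^2$. A *$(C,\eta)$-representation* of arm $j$ on a set $Y$ is a vector $x\in\mathbb R^K$ supported on $Y$ with
$$\|x\|_1\le C,\qquad \|a_j-Ax\|\le\eta.$$
If one exists, we say that $Y$ *$(C,\eta)$-spans* $j$. Representations compose. A $(C,\eta)$-representation of $j$ on $Y$, together with $(C',\eta')$-representations on $D$ of all arms of $Y$, gives
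$$\text{a }(CC',\ \eta+C\eta')\text{-representation of }j\text{ on }D.\tag{1}$$

The first $B-1$ batches look for a short list $D$ on which every arm has a known representation. The last batch tries $D$ on every context. We use three modules.

**Sampling arms.** $\mathrm{Sample}(X,u)$ returns the set formed by $\lceil u\rceil\lceil\log_2(r/\delta)\rceil$ independent uniform draws from $X$. It uses no rewards. With high probability it spans all but a fraction $2r/u$ of $X$ exactly (Lemma 6).

**Testing linear relations.** Given a tolerance and a finite family of vectors $x$, each supported on $Y$ and one further arm of $X$, the procedure $\mathrm{Test}$ decides which norms $\|Ax\|$ are small. It takes one batch, and its cost scales as $S+|X|+\sqrt{S|X||Y|}$ when $Y\subseteq X$. The square root reflects the count of pairs in the introduction. The procedure is specified in Appendix B.2.

**Compressing a list.** Algorithm 1 replaces the arms of $X$ that are spanned by $Y$ with at most $r$ arms, and keeps the others.

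> **Algorithm 1: $\mathrm{Compress}(X,Y;C,\eta)$**
>
> 1. Let $\mathcal G$ be the set of $x\in((\eta/r)\mathbb Z)^K$ with $\|x\|_1\le C$ that are supported on at most $r$ arms of $Y$.
> 2. Run $\mathrm{Test}$ with tolerance $\eta/C$ on the vectors $(e_j-x)/(2C)$, for $j\in X\cup Y$ and $x\in\mathcal G$. Call $(j,x)$ *accepted* if its vector is accepted.
> 3. Find a nonempty $W\subseteq Y$ with $|W|\le r$ such that every $j\in Y$ has an accepted pair $(j,x)$ with $x$ supported on $W$.
> 4. Output $W\cup\{j\in X:\text{no pair }(j,x)\text{ is accepted}\}$.

For the main algorithm, let $\eta$ be the largest of $1/2,1/4,\dots$ such that
$$20\kappa^2r^8\eta\le\varepsilon,\qquad\text{where }\kappa=200\sqrt{1+\log_2(r^3/\eta)}.\tag{2}$$
Then $1/\eta=\widetilde O(r^8/\varepsilon)$. We abbreviate
$$\mathrm{Comp}(X,Y)=\mathrm{Compress}(X,Y;r,\eta),\qquad \mathrm{Comp}^+(X,Y)=\mathrm{Compress}(X,Y;r^3,4\kappa r^2\eta).$$
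The second, more tolerant version is used to compare arms with a list that stands in for an earlier sample.

> **Algorithm 2: learning in $B$ batches**
>
> *Step 1. Shortening the list (batches $1,\dots,B-1$).*
>
> - **$B=1$.** Put $D=[K]$.
> - **$B=2$.** Put $D=\mathrm{Comp}\big([K],\mathrm{Sample}([K],(SK)^{1/3})\big)$.
> - **$B=3$.** Draw $U=\mathrm{Sample}([K],K^{1/2}S^{3/8})$.
>   - In batch 1, compute both $D_1=\mathrm{Comp}\big([K],\mathrm{Sample}([K],S^{1/4})\big)$ and $D_2=\mathrm{Comp}\big(U,\mathrm{Sample}(U,K^{1/2}S^{-1/8})\big)$.
>   - In batch 2, compute $D=\mathrm{Comp}^+(D_1,D_2)$.
> - **$B\ge4$.** Draw $U=\mathrm{Sample}([K],\sqrt K)$. In three successive batches, compute $D_1=\mathrm{Comp}(U,U)$, $D_2=\mathrm{Comp}^+([K],D_1)$ and $D=\mathrm{Comp}(D_2,D_2)$.
>
> *Step 2. Solving the reduced problem (last batch).*
>
> - Compose the accepted pairs into a representation $x_j$ on $D$ of each arm $j$. For $B=1$, take $x_j=e_j$.
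> - Estimate all entries of $A$ on $[S]\times D$ to accuracy $\varepsilon/r^8$ by empirical means $\widehat A$.
> - Output $\pi(i)\in\arg\max_j\sum_{k\in D}x_j(k)\widehat A(i,k)$.

If a step cannot be completed, or would exceed the cost bound proved for it, the algorithm stops and outputs any policy.

**Theorem 1.** *In the quota model with $\operatorname{rank}A\le r$, Algorithm 2 uses at most $B$ batches and has total cost $\widetilde O(\mathrm{poly}(r)(S+K+\Phi_B)/\varepsilon^2)$. With probability $1-O(\delta)$, its output is $4\varepsilon$-optimal.*

### 3.2 Extension to general context distributions

Following Lee et al. (2023), we estimate $\nu$ and group contexts of similar frequency. This needs no rewards, so it fits at the beginning of the first batch. We then run one copy of Algorithm 2 per group, with all copies sharing the same batches. The details are in Appendix B.4.

**Theorem 2.** *For every $B\ge1$ there is a $B$-batch learner with budget*
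$$\widetilde O\left(\mathrm{poly}(r)\,\frac{S+K+\Phi_B}{\varepsilon^2}\right)$$
*that, for every $\nu$ and every $A$ of rank at most $r$, outputs an $\varepsilon$-optimal policy with probability at least $1-\delta$.*

Each term $\Phi_B$ is necessary, even with lumpable rewards.

**Theorem 3.** *Let $(r_1,r_2,r_3)=(2,3,5)$. There are absolute constants $c_0,\varepsilon_0>0$ such that the following holds for $B\in\{1,2,3\}$, $r_B\le r\le\min\{S,K\}$ and $\varepsilon\le\varepsilon_0$. Any $B$-batch learner that outputs an $\varepsilon$-optimal policy with probability at least $0.9$ on every $r$-lumpable instance has budget*
$$N\ge\frac{c_0}{\varepsilon^2}\left(S+K+\frac{\Phi_B}{\sqrt{\log(S/\varepsilon)}}\right).$$

In the hard instance, two blocks each like a single special arm. To tell these blocks apart, the learner must try a special arm on many contexts, so it must narrow down the candidates before the last batch. The arms liked by a third block serve as decoys. Against three batches, two more blocks hide both the special arms and these decoys during the first batch. The proof is in Appendix C.

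The threshold also affects regret over $T$ rounds. Let $r=5$ and let $S=K=n$ be large. With five batches, Theorem 2 followed by exploitation gives expected regret $\widetilde O(n^{1/3}T^{2/3})$. With four batches, the worst-case regret is $\Omega(T)$ until $T$ is of order $n^{9/8}/\sqrt{\log n}$ (Appendix C.1).

## 4 Optimal Dependence on the Number of Blocks

The polynomial in Theorem 2 has a large degree. For lumpable instances, one more batch moves it into a lower-order term. We compress only short lists, and screen the full set of arms by comparing values instead of testing linear relations.

**Predicting rewards.** Suppose the arms of a set $X$ have known representations on a common set of at most $r$ arms. Then each context faces an approximately linear bandit of dimension $r$. The procedure $\mathrm{Predict}(X)$ of Lemma 12 estimates all entries on $[S]\times X$ in one batch, at cost $\widetilde O(rS/\varepsilon^2)$.

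**Screening arms.** An arm survives if it appears to beat a random sample of arms on enough contexts. As in Lee et al. (2023), small blocks are searched at coarser accuracy. Let the *levels* be the numbers $\Delta=2^l\varepsilon\le1$ with $l\ge0$. Let $J$ be their number, and put $\ell=\lceil\log_2(rKJ/\delta)\rceil$.

> **Algorithm 3: learning in five batches** (with $\eta$ as in (2))
>
> 1. Draw $Y=\mathrm{Sample}([K],K^{2/5})$ and run $\mathrm{Comp}(Y,Y)$.
> 2. Run $\mathrm{Predict}(Y)$, and let $\widehat v(i)$ be the largest prediction at context $i$. In the same batch, for each arm $j$ and level $\Delta$, draw $\lceil8\ell r\Delta^2/\varepsilon^2\rceil$ uniform contexts and estimate the reward of $j$ at each to accuracy $\Delta$. A draw $i$ *votes* for $j$ if its estimate exceeds $\widehat v(i)+3\Delta$. Let $X$ consist of $Y$ and all arms with at least $\ell$ votes at some level.
> 3. Compute $D=\mathrm{Comp}(X,\mathrm{Sample}(X,K^{1/5}))$.
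> 4. Run $\mathrm{Comp}(D,D)$, and compose the representations from Steps 3 and 4.
> 5. Run $\mathrm{Predict}(X)$ and output the greedy policy over $X$.

**Theorem 4.** *For every $\nu$ and every $r$-lumpable $A$, Algorithm 3 combined with the reduction of Section 3.2 outputs an $\varepsilon$-optimal policy with probability at least $1-\delta$. It uses five batches and budget*
$$\widetilde O\left(\frac{r(S+K)+\mathrm{poly}(r)(S+K)^{9/10}}{\varepsilon^2}\right).$$

Once $S+K$ exceeds a fixed polynomial in $r$, five batches therefore match the fully adaptive minimax rate up to logarithmic factors. The proof is in Appendix D.

## 5 Conclusions and Future Directions

We determined the trade-off between batches and samples in context-lumpable bandits for every fixed $r\ge5$. Lumpability gives no worst-case gain in one batch and partial gains in two or three. Four batches make the sample complexity additive in $S$ and $K$.

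The sharp dependence on $r$ for two, three and four batches remains open. So does the question of whether a constant number of batches attains $\widetilde O(r(S+K)/\varepsilon^2)$ for all $r$. Our lower bounds do not cover $r<r_B$. Finally, Algorithm 1 enumerates sparse vectors, so its running time is polynomial only for fixed $r$.

## A Auxiliary Lemmas

These facts are standard, and we include short proofs.

**Lemma 5.** *Suppose $\operatorname{rank}A\le r$.*

*(a) Any finite list of columns contains at most $r$ members of which every member is a linear combination with coefficients in $[-1,1]$.*

*(b) For any $x$ there is an $x'$, supported on at most $r$ elements of the support of $x$, with $Ax'=Ax$ and $\|x'\|_1\le\|x\|_1$.*

*(c) If vectors $f_j$ in the column space satisfy $\|f_j\|\le\eta$, then $e(i)=\max_j|f_j(i)|$ satisfies $\|e\|\le\sqrt r\,\eta$.*

*Proof.* (a) Choose from the list a basis of its span of maximal volume, and apply Cramer's rule.

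(b) If the columns in the support are dependent, move $x$ along a dependence, in a direction that does not increase $\|x\|_1$, until a coordinate vanishes. Repeat.

(c) For an orthonormal basis $(\phi_l)$ of the column space, Cauchy–Schwarz gives $e(i)^2\le\eta^2\sum_l\phi_l(i)^2$. Average over $i$. ∎

**Lemma 6.** *With probability at least $1-\delta$, $\mathrm{Sample}(X,u)$ $(r,0)$-spans all but at most $2r|X|/u$ arms of $X$.*

*Proof.* Among $\lceil u\rceil+1$ independent draws, at most $r$ are not $(r,0)$-spanned by the others, by Lemma 5(a). By exchangeability, $\lceil u\rceil$ draws leave an expected fraction at most $r/u$ of $X$ unspanned. This fraction is at most $2r/u$ with probability at least $1/2$. The sample contains at least $\log_2(1/\delta)$ independent such groups of draws. ∎

A *session* is a list of pulls assigned to an independent, uniformly random context.

**Lemma 7.** *With probability at least $1-\delta$, a collection of $M$ sessions of length at most $n$ has cost $\widetilde O(n(M+S))$.*

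*Proof.* By the Chernoff and union bounds, every context receives $O(M/S+\log(2S/\delta))$ sessions. ∎

## B Proofs of the Upper Bounds in Section 3

### B.1 Proof of Theorem 1

We first state the guarantees of the two subroutines. They are proved in the next two subsections.

**Lemma 8 (Test).** *Let $\emptyset\ne Y\subseteq X$ and $\alpha\in(0,1]$. Let $\mathcal F$ be a finite family of vectors with $\|x\|_1\le1$, each supported on $Y\cup\{j\}$ for some $j\in X$. There is a one-batch procedure that, with probability $1-O(\delta)$,*

- *accepts every $x\in\mathcal F$ with $\|Ax\|\le\alpha$;*
- *rejects every $x\in\mathcal F$ with $\|Ax\|\ge200\alpha\sqrt{1+\log_2(1/\alpha)}$;*
- *has cost $\widetilde O\Big(\log(2|\mathcal F|)\Big(S+\dfrac{|X|+\sqrt{S|X||Y|}}{\alpha^2}\Big)\Big)$.*

**Lemma 9 (Compress).** *Let $C\ge r$, $\eta\le1$, $\kappa\ge200\sqrt{1+\log_2(C/\eta)}$ and $k=|X\cup Y|$. With probability $1-O(\delta)$, the output $D$ of $\mathrm{Compress}(X,Y;C,\eta)$ has these properties.*

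*(a) $|D|$ is at most $r$ plus the number of arms of $X$ that $Y$ does not $(C,\eta)$-span.*

*(b) Every arm of $X$ has a known $(C^2,4\kappa C\eta)$-representation on $D$.*

*(c) The cost is $\widetilde O\big(rS+rC^2(k+\sqrt{Sk|Y|})/\eta^2\big)$.*

*Proof of Theorem 1.* Algorithm 2 makes a bounded number of subroutine calls, and we work on the event that all succeed. Here $\lesssim$ hides $\mathrm{poly}(r)$ and logarithmic factors. A call costs $\lesssim(S+K+\sqrt{Sk|Y|})/\varepsilon^2$, and the last batch costs $\lesssim S|D|/\varepsilon^2$. We bound these quantities and show that every arm has a known
$$(r^8,\ 20\kappa^2r^7\eta)\text{-representation on }D.\tag{3}$$

By Lemma 9(b), $\mathrm{Comp}$ yields $(r^2,4\kappa r\eta)$-representations, and $\mathrm{Comp}^+$ yields $(r^6,16\kappa^2r^5\eta)$-representations. By (1), composing one of each, in either order, gives (3). Also by (1), an arm that is $(r,0)$-spanned by $U$ is $(r^3,4\kappa r^2\eta)$-spanned by the output of any call $\mathrm{Comp}(U,\cdot)$. These are exactly the parameters of $\mathrm{Comp}^+$.

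**One batch.** The cost is $\lesssim SK/\varepsilon^2$, and (3) is trivial.

**Two batches.** The sample has size $\lesssim(SK)^{1/3}$, so $\sqrt{Sk|Y|}\lesssim\Phi_2$. Lemmas 6 and 9 give $|D|\le r+2rK/(SK)^{1/3}$. Hence $S|D|\lesssim S+\Phi_2$, and (3) holds.

**Three batches.** Note that $\Phi_3^2=KS^{5/4}$.

- The call producing $D_1$ has $Sk|Y|\lesssim SK\cdot S^{1/4}=\Phi_3^2$. It gives $|D_1|\lesssim1+KS^{-1/4}$.
- The call producing $D_2$ has $k=|U|\lesssim\min\{K,K^{1/2}S^{3/8}\}$ and $|Y|\lesssim1+K^{1/2}S^{-1/8}$. Thus $Sk|Y|\lesssim SK+\Phi_3^2$. It gives $|D_2|\le r+2r|U|S^{1/8}K^{-1/2}\lesssim\sqrt S$.
- The call producing $D$ has $Sk|Y|\lesssim S(KS^{-1/4}+\sqrt S)\sqrt S=\Phi_3^2+S^2$.

In the last call, Lemma 9(a) counts only arms that $U$ does not $(r,0)$-span. By Lemma 6, $|D|\le r+2rK^{1/2}S^{-3/8}$, so $S|D|\lesssim S+\Phi_3$. Composing along $[K]\to D_1\to D$ gives (3).

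**Four batches.** We have $|U|\lesssim\sqrt K$ and $|D_1|\le r$. In the second call, Lemma 9(a) again counts only arms that $U$ does not $(r,0)$-span, so $|D_2|\le r+2r\sqrt K$. Finally $|D|\le r$. All three calls have $\sqrt{Sk|Y|}\lesssim\sqrt{SK}\le S+K$. Composing along $[K]\to D_2\to D$ gives (3).

**Accuracy.** Let $e(i)=\max_j|A(i,j)-(Ax_j)(i)|$. By (2), (3) and Lemma 5(c), $\|e\|\le\varepsilon$. Since $\|x_j\|_1\le r^8$, every prediction at context $i$ has error at most $\varepsilon+e(i)$. The suboptimality is therefore at most $2\varepsilon+2\|e\|\le4\varepsilon$. ∎

### B.2 Proof of Lemma 8

Put $k=|X|$, $y=|Y|$ and
$$J=1+\log_2(1/\alpha),\qquad\rho=10\alpha\sqrt J,\qquad\theta=\min\Big\{1,\sqrt{k/(Sy)}\Big\},\qquad\sigma=\rho/\sqrt\theta.$$
Split $X$ into $\lceil k/y\rceil$ parts of size at most $y$, and add $Y$ to each part. Every $x\in\mathcal F$ is supported on one of the resulting sets $Z$, and $|Z|\le2y$. One *trial* on $Z$ consists of two checks, whose pulls do not depend on $x$.

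**Moment check.** Run $m=\lceil\sigma^4/\rho^4\rceil$ sessions. Each has two independent halves of $n=\lceil2y/\sigma^2\rceil$ pulls of uniformly random arms of $Z$. A half with arms $j_t$ and rewards $R_t$ gives the estimate $\frac{|Z|}n\sum_tx(j_t)R_t$. Let $\widehat G$ be the average over sessions of the product of the two estimates. Reject $x$ if $\widehat G>11\rho^2$.

**Outlier check.** For each of the at most $J$ values $\Delta=2^l\sigma\le1$ with $l\ge0$, run $m_\Delta=\lceil\Delta^2/\rho^2\rceil\le2\Delta^2/\rho^2$ sessions. Each pulls every arm of $Z$ a total of $\widetilde O(1/\Delta^2)$ times. This number is chosen so that, with probability $0.99$, all empirical means $\widehat a(j)$ in all these sessions have error at most $\Delta/2$. Reject $x$ if $|\sum_jx(j)\widehat a(j)|>\Delta$ in some session.

Fix $x$ and let $f=Ax\in[-1,1]^S$. At context $i$, the estimate from one half has mean $f(i)$ and variance at most $2|Z|\|x\|_2^2/n\le2\sigma^2$. Let $G$ be the average of $f(i)^2$ over the contexts of the moment check. Conditionally on these contexts,
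$$\mathbb E\widehat G=G,\qquad\operatorname{Var}\widehat G\le\frac{4\sigma^2G+4\sigma^4}m\le4\rho^2G+4\rho^4.\tag{4}$$
Below, probabilities and expectations of expressions in $f$ refer to a uniform context.

*Suppose $\|f\|\le\alpha$.* Then $\|f\|^2\le\rho^2/(100J)$, so $G\le\rho^2$ with probability at least $0.99$. On that event, (4) and Chebyshev's inequality show that the moment check rejects with probability at most $0.08$. When its means are accurate, the outlier check rejects only if some session has $|f(i)|>\Delta/2$. This has probability at most $\sum_\Delta4m_\Delta\|f\|^2/\Delta^2\le0.08$. In total, the trial rejects with probability at most $0.18$.

*Suppose $\|f\|\ge20\rho$.* One of the following two cases holds.

1. $\mathbb E[f^2\mathbf 1\{|f|>2\sigma\}]\ge200\rho^2$. Every value $|f(i)|>2\sigma$ lies in $(2\Delta,4\Delta]$ for some $\Delta$ of the outlier check. Hence $\sum_\Delta m_\Delta\Pr(|f|>2\Delta)\ge200/16$. The outlier check rejects with probability at least $0.99-e^{-12}$.

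2. $\mu:=\mathbb E[f^2\mathbf 1\{|f|\le2\sigma\}]\ge200\rho^2$. The average of this truncated variable over the $m$ sessions is at most $G$. It has mean $\mu$ and variance at most $4\sigma^2\mu/m\le4\rho^2\mu$. So $G\ge\mu/2\ge100\rho^2$ with probability at least $0.92$. On that event, (4) bounds the probability that $\widehat G\le11\rho^2$ by $404/89^2<0.06$.

Thus a trial answers correctly with probability at least $3/4$. Run $O(\log(2|\mathcal F|/\delta))$ independent trials in the same batch and take a majority vote. Hoeffding's inequality and a union bound over $\mathcal F$ give the first two claims.

For the cost, apply Lemma 7 to one trial on all the sets $Z$. The moment checks have $O(k/(y\theta^2))=O(k+S)$ sessions of length $O(1+y\theta/\rho^2)$. They cost
$$\widetilde O\big(k+S+(k/\theta+Sy\theta)/\rho^2\big).$$
For each $\Delta$, the outlier checks have $O(k\Delta^2/(y\rho^2))$ sessions of length $\widetilde O(y/\Delta^2)$. Since $\Delta\ge\sigma$, they cost $\widetilde O((k+Sy\theta)/\rho^2)$. Finally, $k/\theta+Sy\theta\le k+2\sqrt{Sky}$ and $\rho\ge\alpha$. ∎

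### B.3 Proof of Lemma 9

Assume the conclusions of Lemma 8 for the set $X\cup Y$ and tolerance $\alpha=\eta/C$. Then $(j,x)$ is accepted whenever $\|a_j-Ax\|\le2\eta$, and every accepted pair has $\|a_j-Ax\|\le2\kappa\eta$.

Rounding an $r$-sparse vector toward zero onto the grid does not increase its $\ell_1$ norm, and changes $Ax$ by at most $\eta$ in norm. By Lemma 5(b), every arm that $Y$ $(C,\eta)$-spans therefore has an accepted pair. By Lemma 5(a) and $C\ge r$, the set $W$ exists. This proves (a).

An arm of $D$ represents itself. Any other arm of $X$ has an accepted representation on $Y$, and every arm of $Y$ has one on $W$. By (1), these compose to a $(C^2,2\kappa\eta(1+C))$-representation. This proves (b).

The logarithm of the number of tested vectors is $\widetilde O(r)$, which gives (c). ∎

### B.4 Proof of Theorem 2

We give a reduction that also applies to Theorem 4. Suppose a quota algorithm with at most five batches has the following guarantee. On any subset of the contexts and for any $\varepsilon'\in[\varepsilon,1)$, it finds an $\varepsilon'$-optimal policy at cost at most $H/\varepsilon'^2$. Deleting rows increases neither the rank nor the number of blocks, so Theorem 1 supplies $H=\widetilde O(\mathrm{poly}(r)(S+K+\Phi_B))$.

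Use the first $O((S/\varepsilon)\log(2S/\delta))$ rounds of batch 1 to compute the empirical context distribution $\widehat\nu$. Discard the contexts with $\widehat\nu(i)<\varepsilon/S$. By Chernoff bounds, with probability $1-\delta$ all discarded contexts have $\nu(i)\le2\varepsilon/S$, and all others have $\widehat\nu(i)/2\le\nu(i)\le2\widehat\nu(i)$.

Let $\mathcal X_l$ consist of the retained contexts with $\widehat\nu(i)\in(2^{-l-1},2^{-l}]$. At most $J=1+\log_2(S/\varepsilon)$ of these sets are nonempty. Put $p_l=2^{-l-1}|\mathcal X_l|$, so that $\sum_lp_l\le1$. On $\mathcal X_l$, run the quota algorithm with accuracy $\varepsilon_l=\varepsilon/\sqrt{p_l}$ and failure probability $\delta/J$. If $\varepsilon_l\ge1$, use any policy there.

In each batch, the list of a context $i\in\mathcal X_l$ has length at most
$$\frac{H}{|\mathcal X_l|\varepsilon_l^2}=\frac{2^{-l-1}H}{\varepsilon^2}\le\frac{2H\nu(i)}{\varepsilon^2}.$$
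Give each batch $n=\lceil4H/\varepsilon^2+16(S/\varepsilon)\log(5S/\delta)\rceil$ rounds for working through the lists. Retained contexts have $\nu(i)\ge\varepsilon/(2S)$. With probability $1-\delta$, each of them appears at least $n\nu(i)/2$ times in every batch, so all lists are completed.

Since $\nu(i)\le4p_l/|\mathcal X_l|$ on $\mathcal X_l$, the combined policy has suboptimality at most
$$2\varepsilon+4\sum_lp_l\varepsilon_l\le(2+4\sqrt J)\,\varepsilon.$$
Rescaling $\varepsilon$ by a logarithmic factor and $\delta$ by a constant completes the proof. ∎

## C Proof of the Lower Bound

### C.1 Proof of Theorem 3

Lee et al. (2023, Theorem 3) show that success probability $1/2$ requires $\Omega(\min\{r(S+K),SK\}/\varepsilon^2)$ samples, even without a batch constraint. This accounts for the term $S+K$. We may therefore assume $\Phi_B\ge C_0(S+K)$ for a large constant $C_0$. Then both $S$ and $K$ are large.

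**The instances.** Let $\gamma=25\varepsilon\le1/2$, and let $\nu$ be uniform. Assign each context an independent uniform block $g(i)\in[r_B]$. Given disjoint sets of arms $\mathbf L=(L_1,\dots,L_{r_B})$, the rewards are Bernoulli with mean
$$A(i,j)=\begin{cases}(1+\gamma)/2,&j\in L_{g(i)},\\(1-\gamma)/2,&\text{otherwise.}\end{cases}$$

We draw $\mathbf L$ uniformly among the tuples of disjoint sets with the following sizes. The sets $L_1=\{j_1\}$ and $L_2=\{j_2\}$ are singletons. For $B\ge2$, $|L_3|=m_3=\lceil\Phi_B/S\rceil$. For $B=3$, the three remaining sizes are
$$m_3=\lceil K^{1/2}S^{-3/8}\rceil,\qquad m_4=\lceil K^{1/2}S^{1/8}\rceil,\qquad m_5=\lceil KS^{-1/4}\rceil.$$
Because $\Phi_B\ge S$, each quantity under a ceiling is at least $1$. The sets fit in $[K]$, since $m_3\le2K^{2/3}$ for $B=2$, and $m_3\le m_4\le m_5\le2KS^{-1/4}$ for $B=3$. Let $\mathbb P$ be the resulting joint law of the instance and the interaction.

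**Two lemmas.** We may reveal all $N$ contexts to the learner in advance. Let $H_h$ consist of these contexts, the learner's random seed and the rewards of the first $h$ batches. Then $H_{h-1}$ determines all pulls in batches $1,\dots,h$.

For disjoint sets of arms $U$ and $V$, define
$$w_h(U,V)=\gamma^4\sum_in_{h,i}(U)\,n_{h,i}(V),$$
where $n_{h,i}(U)$ counts the pulls of $U$ at context $i$ in the first $h$ batches. Put
$$\zeta=\frac1{210},\qquad\Lambda=\log\frac{4S}{\zeta\gamma^2},\qquad\tau=\frac{\zeta^2}{25\Lambda}.$$

*Moving $L_b$ into $L_a$* means replacing $(L_a,L_b)$ by $(L_a\cup L_b,\emptyset)$. The first lemma says that such a move can be detected only by trying both sets on common contexts.

**Lemma 10.** *Fix $\mathbf L$, and obtain $\mathbf L'$ by moving $L_b$ into $L_a$. The laws of $H_h$ under $\mathbf L$ and $\mathbf L'$, with $g$ averaged out, have total variation distance at most*
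$$\Pr\nolimits_{\mathbf L}\big(w_h(L_a,L_b)>\tau\big)+2\zeta.$$

The second lemma says that the special arms must be pulled often. Let $n(j)$ be the total number of pulls of arm $j$.

**Lemma 11.** *If $\mathbb P\big(n(j_1)+n(j_2)>\zeta^2S/\gamma^2\big)\le20\zeta$, then the expected suboptimality of the output under $\mathbb P$ is at least $0.15\gamma$.*

Suboptimality never exceeds $\gamma$. A learner as in the theorem therefore has expected suboptimality at most $\varepsilon+0.1\gamma=0.14\gamma$. It remains to verify the hypothesis of Lemma 11 whenever
$$\gamma^2N\le c\,\Phi_B/\sqrt\Lambda,\qquad c=\zeta^3/2.\tag{5}$$
By symmetry, it suffices to show that the event $E=\{n(j_1)>\zeta^2S/(2\gamma^2)\}$ has probability at most $10\zeta$. This event is determined by $(\mathbf L,H_{B-1})$.

In the modified laws below, $\mathbf L$ always denotes the original draw, and only the rewards are generated from the moved sets. Averaging Lemma 10 over $\mathbf L$ bounds the distance between joint laws of $(\mathbf L,H_h)$.

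**Counting pairs.** The expected number of ordered pairs of distinct rounds with equal contexts is at most $N^2/S$. Put
$$Q=\gamma^4N^2/S\le\frac{c^2\Phi_B^2}{S\Lambda}.$$
Then $\mathbb E\,w_h(U,V)\le Q$ for any disjoint, possibly random, sets $U$ and $V$, under any of our laws. The pulls of the first batch are independent of $\mathbf L$, so under any of these laws we also have
$$\mathbb E\,w_1(L_a,L_b)\le\frac{Q|L_a||L_b|}{K(K-1)}\le\frac{2Q|L_a||L_b|}{K^2}.\tag{6}$$
Since $8c^2/\Lambda\le\zeta\tau$, a weight with mean at most $8c^2/\Lambda$ exceeds $\tau$ with probability at most $\zeta$.

**One batch.** We have $\mathbb E\,n(j_1)\le N/K\le cS/\gamma^2$. Markov's inequality gives $\mathbb P(E)\le\zeta$.

**Reduction for two or three batches.** We claim that
$$\mathbb P\big(w_{B-1}(L_1,L_3)>\tau\big)\le7\zeta.\tag{7}$$
Assume this for the moment. Let $\mathbb P'$ be the law obtained by moving $L_1$ into $L_3$. Under $\mathbb P'$, given the moved sets and $H_{B-1}$, the arm $j_1$ is uniform on $L_1\cup L_3$. Hence $\mathbb E'n(j_1)\le N/m_3\le cS/\gamma^2$, and $\mathbb P'(E)\le\zeta$. Lemma 10 and (7) now give $\mathbb P(E)\le10\zeta$.

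**Proof of (7) for two batches.** Here $Q\le c^2S^{1/3}K^{4/3}/\Lambda$ and $m_3\le2K^{2/3}S^{-1/3}$. By (6), $\mathbb E\,w_1(L_1,L_3)\le4c^2/\Lambda$, which suffices.

**Proof of (7) for three batches.** Here $Q\le c^2KS^{1/4}/\Lambda$. By (6),
$$\mathbb E\,w_1(L_1,L_5)\le\frac{2Qm_5}{K^2}\le\frac{4c^2}\Lambda,\qquad\mathbb E\,w_1(L_3,L_4)\le\frac{2Qm_3m_4}{K^2}\le\frac{8c^2}\Lambda.$$
Let $\mathbb P''$ be the law obtained by moving $L_1$ into $L_5$ and then $L_3$ into $L_4$. Two applications of Lemma 10 show that the laws of $(\mathbf L,H_1)$ under $\mathbb P$ and $\mathbb P''$ are within $6\zeta$.

Under $\mathbb P''$, condition on the moved sets and on $H_1$. This fixes all pulls of the first two batches. The arm $j_1$ remains uniform on $L_1\cup L_5$, and $L_3$ is an independent uniform $m_3$-subset of $L_3\cup L_4$. Since $w_2$ is additive in each argument,
$$\mathbb E''w_2(L_1,L_3)=\frac{m_3\,\mathbb E''w_2(L_1\cup L_5,\ L_3\cup L_4)}{(m_5+1)(m_3+m_4)}\le\frac{Qm_3}{m_4m_5}\le\frac{2c^2}\Lambda.$$
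Thus $\mathbb P''(w_2(L_1,L_3)>\tau)\le\zeta$. This event is determined by $(\mathbf L,H_1)$, so (7) follows.

A successful learner must therefore violate (5), which proves the theorem. ∎

**The regret claim in Section 3.2.** Take $B=3$ and $\gamma=1/2$, and let $N=T$ satisfy (5). In any round, the rule by which a four-batch learner maps the new context to an arm depends on at most three batches of rewards. It is therefore the output of a three-batch learner with budget $T$. By the argument above, its expected suboptimality under $\mathbb P$ is at least $0.075$. Summing over rounds gives regret at least $0.075\,T$ on some instance.

### C.2 Proof of Lemma 10

Write $U=L_a$ and $V=L_b$. Condition on the contexts, the seed, the set $I=g^{-1}(\{a,b\})$ and the values of $g$ outside $I$. These have the same law in both experiments. What remains unknown are independent uniform signs $s_i$ for $i\in I$, where $s_i=1$ means $g(i)=a$.

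Recode the rewards as $\pm1$. At $i\in I$, the arms of $U$ have mean $\gamma s_i$. The arms of $V$ have mean $-\gamma s_i$ under $\mathbf L$ and $+\gamma s_i$ under $\mathbf L'$. All other rewards have known means, which agree in the two experiments.

Expose the rewards one round at a time. At context $i$, let $n_i^U,n_i^V$ be the current numbers of pulls of the two sets, and let $\Sigma_i^U,\Sigma_i^V$ be the sums of their rewards. Put $\beta=\operatorname{artanh}\gamma\le1.1\gamma$. The posterior on the signs is a product measure, and the posterior mean of $s_i$ is $\tanh(\beta\Sigma_i^U\mp\beta\Sigma_i^V)$, with the upper sign for $\mathbf L$. The next reward at $i$ thus has conditional mean
$$\gamma\tanh(\beta\Sigma_i^U\mp\beta\Sigma_i^V)\ \text{ for a pull of }U,\qquad\gamma\tanh(\beta\Sigma_i^V\mp\beta\Sigma_i^U)\ \text{ for a pull of }V.$$

Two $\pm1$ variables with means $\mu$ and $\mu'$ have KL divergence at most $(\mu-\mu')^2/(1-\mu'^2)$. Since $\tanh$ is $1$-Lipschitz and bounded by $1$, a pull of $U$ at $i$ contributes conditional divergence at most
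$$\tfrac{16}3\gamma^2\min\{1,(\beta\Sigma_i^V)^2\}.\tag{8}$$
The symmetric bound holds for a pull of $V$.

Call the history *regular* if every sum $\Sigma$ as above, formed from $n\le\gamma^{-2}$ rewards, satisfies $|\Sigma|\le\gamma n+\sqrt{2n\Lambda}$. Given the signs, the successive rewards entering each sum are i.i.d. By Hoeffding's inequality and a union bound, regularity ever fails with probability at most $4S\gamma^{-2}e^{-\Lambda}=\zeta$.

On a regular history, $\Sigma^2\le6n\Lambda$ for $n\le\gamma^{-2}$. Consequently $\min\{1,(\beta\Sigma)^2\}\le8\Lambda\gamma^2n$ for all $n$. So (8) is at most $43\Lambda\gamma^4n_i^V$, which is $43\Lambda$ times the increase that this pull causes in $\gamma^4\sum_in_i^Un_i^V$.

Stop the process at the end of batch $h$. Stop it earlier if regularity has failed, or if the next pull would raise $\gamma^4\sum_in_i^Un_i^V$ above $\tau$. By the chain rule, the stopped histories have divergence at most $43\Lambda\tau$. By Pinsker's inequality, they can be coupled to agree except with probability $\sqrt{43\Lambda\tau/2}\le\zeta$. If they agree and the stop was not early, then the full histories $H_h$ agree. After averaging over the conditioning, an early stop under $\mathbf L$ has probability at most $\zeta+\Pr_{\mathbf L}(w_h(U,V)>\tau)$. ∎

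### C.3 Proof of Lemma 11

Condition on $\mathbf L$, the contexts, the seed, the set $I=g^{-1}(\{1,2\})$ and the values of $g$ outside $I$. For $i\in I$, let $s_i=\pm1$ encode the block of $i$, and let $u_i$ be its posterior mean.

Each $u_i$ is a martingale that starts at $0$ and changes only when $j_1$ or $j_2$ is pulled at $i$. After recoding, such a pull returns a $\pm1$ variable $R$ with mean $\gamma s_i$. Because $R$ is binary, the increment of $u_i$ has conditional variance
$$\frac{\operatorname{Cov}(s_i,R)^2}{\operatorname{Var}R}=\frac{\gamma^2(1-u_i^2)^2}{1-\gamma^2u_i^2}\le\gamma^2.$$

Freeze all the martingales after $\lfloor\zeta^2S/\gamma^2\rfloor$ pulls of the special arms. The frozen values satisfy $\mathbb E\sum_{i\in I}u_i^2\le\zeta^2S$, and hence $\mathbb E\frac1S\sum_{i\in I}|u_i|\le\zeta$. They differ from the final values with probability at most $20\zeta$. The final values thus satisfy $\mathbb E\frac1S\sum_{i\in I}|u_i|\le21\zeta$.

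At $i\in I$, the output loses $\gamma$ with posterior probability at least $(1-|u_i|)/2$. Since $\mathbb E|I|\ge2S/5$, the expected suboptimality is at least
$$\frac\gamma2\Big(\frac25-21\zeta\Big)=0.15\gamma.\qquad∎$$

## D Proof of Theorem 4

We first specify the prediction step.

**Lemma 12 (Predict).** *Suppose each $j\in X$ has a known vector $x_j$ with $\|a_j-Ax_j\|\le\alpha$, and all these vectors are supported on one set of at most $r$ arms. Let*
$$E(i)=2\sqrt r\max_{j\in X}|A(i,j)-(Ax_j)(i)|.$$
*Then $E$ is constant on blocks and $\|E\|\le2r\alpha$. With probability $1-\delta$, one batch of cost $\widetilde O(rS/\varepsilon^2)$ estimates every $A(i,j)$ with $j\in X$ to within $\varepsilon+E(i)$.*

*Proof.* The value $E(i)$ depends only on row $i$, and the norm bound is Lemma 5(c).

By the theorem of Kiefer and Wolfowitz (1960), there is a distribution $\lambda$ on $X$ with the following property. The range of $V=\sum_k\lambda_kx_kx_k^\top$ contains every $x_j$, and $x_j^\top V^+x_j\le r$ for all $j\in X$.

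At context $i$, pull $k\sim\lambda$ and observe the reward $R$. For each $j$, form $\xi_j=(x_j^\top V^+x_k)R$. We have
$$\mathbb E(x_j^\top V^+x_k)^2\le r,\qquad\mathbb E\big[(x_j^\top V^+x_k)(Ax_k)(i)\big]=(Ax_j)(i).$$
Hence $\mathbb E\xi_j^2\le2r$, and Cauchy–Schwarz gives $|\mathbb E\xi_j-A(i,j)|\le E(i)$. A median of means over $\widetilde O(r/\varepsilon^2)$ pulls per context estimates all the values $\mathbb E\xi_j$ to within $\varepsilon$. ∎

*Proof of Theorem 4.* By Appendix B.4, it suffices to work in the quota model. Assume that all subroutine calls succeed and all estimates have their stated accuracy.

Steps 1 and 4 each output at most $r$ arms. By Lemma 9 and (1), the representations used in Steps 2 and 5 have error at most $8\kappa r^3\eta$. By (2), the function $E$ of either step therefore satisfies
$$\|E\|\le16\kappa r^4\eta\le\frac{\varepsilon}{10\sqrt r}.\tag{9}$$
Let $v(i)=\max_{j\in Y}A(i,j)$. In Step 2 we have $|\widehat v(i)-v(i)|\le\varepsilon+E(i)$, and this $E$ is fixed before the contexts of that step are drawn.

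**The list $X$ is short.** Call an arm $j$ *improving* if $A(i,j)>v(i)$ for some $i$. For each block, $Y$ misses its best $\lceil K^{3/5}\rceil$ arms with probability at most $\delta/r$. So with probability $1-\delta$, at most $rK^{3/5}$ arms are improving.

A draw $i$ can vote for a non-improving arm at level $\Delta$ only if $v(i)-\widehat v(i)>2\Delta$, which forces $E(i)>\Delta$. By (9), such contexts form a fraction at most $\varepsilon^2/(100r\Delta^2)$. For a given arm and level, the expected number of such draws is thus at most $0.09\ell$. By the Chernoff bound, this number reaches $\ell$ with probability at most $2^{-\ell}$. A union bound over arms and levels gives, with probability $1-O(\delta)$,
$$|X|\le|Y|+rK^{3/5}=\widetilde O(rK^{3/5}).$$

**The list $X$ contains good arms.** Let block $b$ contain a fraction $\omega_b$ of the contexts, and put $\varepsilon_b=\varepsilon\max\{1,(r\omega_b)^{-1/2}\}$. Suppose its best arm $j$ exceeds $v$ on the block by more than $12\varepsilon_b$. Then $\varepsilon_b<1/12$, so there is a level $\Delta\in[\varepsilon_b,2\varepsilon_b)$.

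On the block, $E\le\|E\|/\sqrt{\omega_b}\le\Delta$, so $\widehat v\le v+2\Delta$. The estimate for $j$ at such a context exceeds $v+5\Delta$. Every draw from the block at this level therefore votes for $j$. The expected number of these draws is at least $8\ell r\Delta^2\omega_b/\varepsilon^2\ge8\ell$, so $j\in X$ with probability at least $1-e^{-\ell}$.

Since $Y\subseteq X$, with probability $1-\delta$ the list $X$ contains, for every block $b$, an arm within $12\varepsilon_b$ of the best. By Cauchy–Schwarz,
$$\sum_b\omega_b\varepsilon_b\le\varepsilon+\varepsilon\sum_b\sqrt{\omega_b/r}\le2\varepsilon.$$
By Lemma 12 and (9), the policy of Step 5 has suboptimality at most $24\varepsilon+2\varepsilon+2\|E\|\le27\varepsilon$.

**Cost.** The two prediction steps cost $\widetilde O(rS/\varepsilon^2)$. At each level, the screening uses $\widetilde O(rK\Delta^2/\varepsilon^2)$ sessions of length $\widetilde O(1/\Delta^2)$. By Lemma 7, it costs $\widetilde O((rK+S)/\varepsilon^2)$.

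Lemmas 6 and 9 give $|D|\le r+2r|X|/K^{1/5}=\widetilde O(r^2K^{2/5})$. Up to $\mathrm{poly}(r)$ and logarithmic factors, the two arguments of the three compression calls have sizes
$$(K^{2/5},K^{2/5}),\qquad(K^{3/5},K^{1/5}),\qquad(K^{2/5},K^{2/5}).$$
By Lemma 9(c), these calls together cost
$$\widetilde O\left(rS+\mathrm{poly}(r)\,\frac{K^{3/5}+S^{1/2}K^{2/5}}{\varepsilon^2}\right).$$
Both terms in the numerator are at most $(S+K)^{9/10}$. Rescaling $\varepsilon$ and $\delta$ completes the proof. ∎
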